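\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sm}{\mathrm{SM}}
\newcommand{\sneg}{{\sim}}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\true}{\mbox{\sc true}}
\newcommand{\false}{\mbox{\sc false}}
\newcommand{\BC}{\mathit{BC}_b}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\hc}{\widehat{\mathbf{c}}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\lrar}{\leftrightarrow}

\begin{document}

\title{Strong Negation and Boolean Functions:\\ A Proof by Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strong Negation and Boolean Functions}
\institute{}
\maketitle

\begin{abstract}
According to a theorem of Bartholomew and Lee, a predicate and its strong
negation can be replaced by one Boolean intensional function without
affecting stability, provided that the interpretation is coherent and
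complete on the predicate and that the formula is plain. This note gives a
short proof directly from the definitions. An alternative value of the
function matters only through the set on which it agrees with the actual
value, and restricting the two predicates to that set turns one stability
condition into the other. In place of plainness, the proof needs only that
no intensional function occur in an argument of the two predicates. The
same change of variables proves the propositional theorem, on consistent
complete answer sets of programs that may be disjunctive and infinite.
\end{abstract}

\section{Introduction}

An answer set program can record that a light is off by a strongly negated
atom. For example, the rule
\[
  \mathit{Lit}(t+1)\leftarrow \mathit{Lit}(t),\ \no\sneg\mathit{Lit}(t+1)
\]
keeps the light on unless it is known to be off. In the functional stable
model semantics \cite{bl12}, one can instead make $\mathit{Lit}$ a Boolean
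function and write
\[
  \mathit{Lit}(t+1)=\true\leftarrow
  \mathit{Lit}(t)=\true\land\neg(\mathit{Lit}(t+1)=\false).
\]
The two rules look alike, but their semantics apply different tests. The
first rejects a model when a \emph{smaller} set of literals satisfies the
reduct. The second rejects it when a \emph{different} function does.

The main result of Bartholomew and Lee \cite{bl13} is that the tests agree
on coherent complete interpretations. It is stated for propositional
programs in their Theorem~1, and for plain first-order formulas in their
Theorem~3; that paper does not include proofs. This note proves both
statements from one observation:
\begin{quote}
In the stability test, changing the value of a Boolean function at a point
amounts to deleting the literal that held at that point. The new value is
irrelevant.
\end{quote}

\begin{itemize}
\item For a propositional program and a consistent complete set $X$ of
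  literals, the observation takes the form of the bijection
  $J\mapsto X\cap J$ from interpretations to subsets of $X$
  (Theorem~\ref{thm:prop}).

\item In the first-order case, an alternative $\hb$ to the function $b$ is
  sent to the restrictions of $p$ and $\sneg p$ to the set where $\hb$
  agrees with $b$ (Theorem~\ref{thm:fo}). This single substitution gives
  both directions of the equivalence. The only fact it takes from elsewhere
  is that equivalent subformulas are interchangeable in classical logic.

\item The first-order proof requires only that the arguments of $p$ and
  $\sneg p$ be free of intensional functions, which is weaker than
  plainness. Under the same condition, it yields the reverse translation
  and the correspondence between complete stable models.
\end{itemize}

Complete answer sets were related to a semantics based on unique models by
McCain \cite{mcc97}, for propositional causal theories, and by Ferraris et
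al.\ \cite{fllly12}, for first-order ones. The substitution used here adapts
an idea from that line of work.

Section~\ref{sec:prelim} collects the definitions, and
Section~\ref{sec:main} contains the theorems and their proofs.
Section~\ref{sec:earlier} compares the argument with earlier ones.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Functional Stable Models and Strong Negation}

The definitions are those of \cite{bl12,bl13}. First-order formulas are
built using $\bot,\land,\lor,\to,\forall,\exists$, and $\neg F$ stands for
$F\to\bot$.

Let $\bc$ be a list of distinct predicate and function constants, called
\emph{intensional}, and let $\hc$ be a matching list of predicate and
function variables. The formula $\hc<\bc$ says two things: each predicate
in $\hc$ is contained in its counterpart in $\bc$, and $\hc\ne\bc$. For an
atomic formula $A$, let $A^*$ be $A'\land A$, where $A'$ is the result of
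substituting $\hc$ for $\bc$ in $A$. For other formulas,
\begin{equation}\label{eq:star}
\begin{gathered}
 (F\land G)^*=F^*\land G^*,\qquad (F\lor G)^*=F^*\lor G^*,\\
 (F\to G)^*=(F^*\to G^*)\land(F\to G),\\
 (\forall xF)^*=\forall xF^*,\qquad (\exists xF)^*=\exists xF^*.
\end{gathered}
\end{equation}
The \emph{stable models} of $F$ relative to $\bc$ are the models of the
second-order formula
\[
  \sm[F;\bc]\ =\ F\land\neg\exists\hc\,(\hc<\bc\land F^*(\hc)).
\]
When $\bc$ consists of predicates, this is equivalent to the definition in
\cite{fll11}.

The \emph{strong negation} of a predicate constant $p$ is a second predicate
constant $\sneg p$ of the same arity. An interpretation is \emph{coherent}
on $p$ if no tuple belongs to both $p$ and $\sneg p$, and \emph{complete} on
$p$ if every tuple belongs to at least one of them.

A formula is \emph{$\bc$-plain} if, for each function constant $f$ in $\bc$,
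all its atomic subformulas that contain $f$ are equalities $f(\bt)=t'$ with
no $f$ in $\bt$ or $t'$.

\subsection{Review: Answer Sets and Multi-Valued Formulas}

A \emph{literal} of a propositional signature $\sigma$ is an atom $a$ or its
strong negation $\sneg a$. A set of literals is \emph{consistent} if it
contains at most one of $a,\sneg a$ for each atom $a$, and \emph{complete}
if it contains at least one. A \emph{program} $\Pi$ is a possibly infinite
set of rules
\begin{equation}\label{eq:rule}
  H\leftarrow P,\ \no N,
\end{equation}
where $H$, $P$, $N$ are finite sets of literals and the head $H$ is read
disjunctively. The reduct $\Pi^X$ consists of the rules $H\leftarrow P$ for
all rules \eqref{eq:rule} of $\Pi$ with $N\cap X=\emptyset$. A set $Y$ is
\emph{closed} under $H\leftarrow P$ if $P\subseteq Y$ implies
$H\cap Y\ne\emptyset$. A consistent set $X$ is an \emph{answer set} of $\Pi$
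if $X$ is the only subset of $X$ closed under $\Pi^X$ \cite{gl91}. (The
clause of \cite{gl91} about inconsistent sets has no effect on subsets of a
consistent set.)

The members of $\sigma$ can also be viewed as multi-valued constants with
the domain $\{\true,\false\}$. Formulas are then propositional combinations
of the atoms $a=\true$ and $a=\false$, and an \emph{interpretation} assigns
one of the two values to each constant. The reduct $F^X$ of a formula $F$
relative to an interpretation $X$ has $\bot$ in place of every maximal
subformula that is false in $X$. We call $X$ a \emph{stable model} of $F$ if
$X$ is the unique interpretation satisfying $F^X$ \cite{bl12}. For a set of
formulas, the reduct is taken member by member.

\section{Replacing Strong Negation by a Boolean Function}\label{sec:main}

\subsection{The Propositional Case}

Identify the literal $a$ with $a=\true$, and $\sneg a$ with $a=\false$.
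Interpretations are then the same as consistent complete sets of literals,
and a program $\Pi$ becomes the set $\Pi^{mv}$ of the formulas
\begin{equation}\label{eq:mv}
  \bigwedge_{L\in P}L\ \land\bigwedge_{L\in N}\neg L\ \to\ \bigvee_{L\in H}L
\end{equation}
for its rules \eqref{eq:rule}.

\begin{theorem}[{\cite[Theorem~1]{bl13}}]\label{thm:prop}
For every program $\Pi$ and every consistent complete set $X$ of literals,
$X$ is an answer set of $\Pi$ iff $X$ is a stable model of $\Pi^{mv}$.
\end{theorem}

\begin{proof}
The set $X$ is closed under $\Pi^X$ iff it satisfies $\Pi^{mv}$. If it does
not, then both sides are false, so assume that it does. We claim that, for
every interpretation $J$,
\begin{equation}\label{eq:claim}
  J\models(\Pi^{mv})^X\quad\text{iff}\quad
  X\cap J\text{ is closed under }\Pi^X .
\end{equation}
Consider one rule. If its body is false in $X$, it constrains neither side:
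the reduct of \eqref{eq:mv} has the antecedent $\bot$, while
$H\leftarrow P$ either is not contributed to $\Pi^X$ or has
$P\not\subseteq X$. If its body is true in $X$, the reduct of \eqref{eq:mv}
is equivalent to $\bigwedge P\to\bigvee(H\cap X)$. As $P\subseteq X$, this
holds in $J$ iff $X\cap J$ is closed under $H\leftarrow P$. This proves
\eqref{eq:claim}.

The map $J\mapsto X\cap J$ is a bijection from interpretations to subsets of
$X$, since $J$ is specified by choosing which literals of $X$ to keep and
which to reverse. It sends $X$ to itself. By \eqref{eq:claim}, $X$ is
therefore the only model of $(\Pi^{mv})^X$ iff it is the only subset of $X$
closed under $\Pi^X$.\qed
\end{proof}

\begin{example}
Let $\Pi$ consist of $p\leftarrow\no\sneg p$ and $\sneg q\leftarrow\sneg q$,
and let $X=\{p,\sneg q\}$. Deleting $\sneg q$ from $X$ leaves $\{p\}$, which
is closed under $\Pi^X$. Reversing $\sneg q$ gives $\{p,q\}$, which
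satisfies $(\Pi^{mv})^X$. The two semantics reject $X$ on account of the
same literal.
\end{example}

\subsection{The First-Order Case}

Let $p$ and $\sneg p$ have arity $n\ge0$, let $b$ be a function constant of
arity $n$, and let $\true$ and $\false$ be object constants. Throughout,
$\bc$ is a list of predicate and function constants that includes none of
these five symbols.

For a formula $F$ that does not contain $b$, let $F_b$ be the result of
replacing each $p(\bt)$ by $b(\bt)=\true$ and each $\sneg p(\bt)$ by
$b(\bt)=\false$. (In \cite{bl13} it is written $F^{(p,\sneg p)}_b$.) The two
vocabularies are linked by the sentence
\begin{equation}\label{eq:link}
 \forall\bx\,\bigl((p(\bx)\lrar b(\bx)=\true)\land
                   (\sneg p(\bx)\lrar b(\bx)=\false)\bigr),
\end{equation}
and $\BC$ stands for
\[
 \true\ne\false\ \land\ \neg\neg\forall\bx\,(b(\bx)=\true\lor b(\bx)=\false).
\]

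\begin{theorem}\label{thm:fo}
Let $F$ be a formula without $b$ in which no function constant from $\bc$
occurs in an argument of $p$ or $\sneg p$. Then \eqref{eq:link} and $\BC$
entail
\[
  \sm[F;\,p,\sneg p,\bc]\ \lrar\ \sm[F_b;\,b,\bc].
\]
\end{theorem}

In a $\bc$-plain formula, the functions from $\bc$ occur only in equalities,
so the hypothesis holds. Thus Theorem~\ref{thm:fo} includes Theorem~3 of
\cite{bl13}.

\begin{proof}
Fix a model of \eqref{eq:link} and $\BC$, and write constants for their
values in it. Then $p$ and $\sneg p$ partition the $n$-tuples of the
universe. To each $n$-ary function $\hb$ on the universe, Boolean or not,
assign the relations
\begin{equation}\label{eq:sub}
  u=p\cap S,\qquad v=\sneg p\cap S,\qquad\text{where}\quad
  S=\{\bx:\hb(\bx)=b(\bx)\}.
\end{equation}

(i) \emph{Every pair $u\subseteq p$, $v\subseteq\sneg p$ is obtained in this
way.} Let $\hb$ agree with $b$ on $u\cup v$ and take the opposite Boolean
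value elsewhere. Then $S=u\cup v$, and \eqref{eq:sub} holds because $p$ and
$\sneg p$ are disjoint.

(ii) \emph{For all $\hb$ and $\hc$, $(u,v,\hc)<(p,\sneg p,\bc)$ iff
$(\hb,\hc)<(b,\bc)$.} The inclusions $u\subseteq p$ and $v\subseteq\sneg p$
are automatic, and $(u,v)=(p,\sneg p)$ iff $S$ contains all tuples, that is,
iff $\hb=b$.

(iii) \emph{For all $\hb$ and $\hc$, $F\lrar F_b$ and
$F^*(u,v,\hc)\lrar F_b^*(\hb,\hc)$.} An atom $p(\bt)$ of $F$ is equivalent
to $b(\bt)=\true$ by \eqref{eq:link}. Since $\bt$ contains no intensional
constant, their starred forms are the two ends of the chain
\[
  u(\bt)\land p(\bt)
  \ \Leftrightarrow\ \hb(\bt)=b(\bt)\land b(\bt)=\true
  \ \Leftrightarrow\ \hb(\bt)=\true\land b(\bt)=\true,
\]
which holds for all values of the object variables. The same goes for
$\sneg p(\bt)$, with $v$ and $\false$. The remaining atomic formulas, and
their starred forms, are identical on the two sides. Clauses \eqref{eq:star}
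assemble $F^*$ and $F_b^*$ from atomic formulas and their starred forms in
the same way, so (iii) follows by replacement of equivalents.

By (i)--(iii), the substitution \eqref{eq:sub} gives
\[
  \exists uv\hc\,\bigl((u,v,\hc)<(p,\sneg p,\bc)\land F^*\bigr)
  \ \Leftrightarrow\
  \exists\hb\hc\,\bigl((\hb,\hc)<(b,\bc)\land F_b^*\bigr).
\]
Together with $F\lrar F_b$, this is the assertion.\qed
\end{proof}

Unlike plainness, the hypothesis allows atomic formulas such as $f=g$ and
$q(f(g))$, with $f$ and $g$ intensional and $q$ different from $p$ and
$\sneg p$. It cannot be omitted, as an example from \cite{bl13} shows.

\begin{example}
Let $F$ be $p(f)\land\sneg p(g)$ and $\bc=(f,g)$. Take the universe
$\{\true,\false\}$ with $b$ the identity, $f=\true$, $g=\false$,
$p=\{\true\}$ and $\sneg p=\{\false\}$. Under the inclusions $u\subseteq p$
and $v\subseteq\sneg p$, the formula $F^*$ forces
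$(u,v,\widehat f,\widehat g)=(p,\sneg p,f,g)$, so $F$ is stable. But
reversing all values of $b$, $f$ and $g$ satisfies $F_b^*$, so $F_b$ is not.
The chain in (iii) breaks because $\hb(\widehat f)$ and $b(f)$ are evaluated
at different points.
\end{example}

\subsection{The Reverse Translation and the Correspondence between Models}

The first corollary includes Theorem~4 of \cite{bl13}, which is stated for
$(b,\bc)$-plain formulas.

\begin{corollary}\label{cor:reverse}
Let $G$ be a formula without $p$ and $\sneg p$ in which every atomic
subformula containing $b$ is $b(\bt)=\true$ or $b(\bt)=\false$, with no
member of $(b,\bc)$ in $\bt$. Obtain $F$ by replacing these subformulas by
$p(\bt)$ and $\sneg p(\bt)$ respectively. Then \eqref{eq:link} and $\BC$
entail $\sm[G;\,b,\bc]\lrar\sm[F;\,p,\sneg p,\bc]$.
\end{corollary}

\begin{proof}
The formula $F$ satisfies the hypothesis of Theorem~\ref{thm:fo}, and $F_b$
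is $G$.\qed
\end{proof}

Now include $\true$ and $\false$ in the signature of $F$. Call an
interpretation $I$ of this signature \emph{two-valued} if it is coherent and
complete on $p$ and satisfies $\true\ne\false$. For such $I$, let $I_b$ be
obtained by replacing $p$ and $\sneg p$ with the function $b$ determined by
\eqref{eq:link}.

\begin{corollary}\label{cor:models}
Let $F$ be a sentence satisfying the hypothesis of Theorem~\ref{thm:fo}. A
two-valued $I$ satisfies $\sm[F;\,p,\sneg p,\bc]$ iff $I_b$ satisfies
$\sm[F_b;\,b,\bc]$. Moreover, $I\mapsto I_b$ is a bijection from the
two-valued models of $\sm[F;\,p,\sneg p,\bc]$ to the models of
$\sm[F_b\land\BC;\,b,\bc]$.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:fo} to the common expansion of
$I$ and $I_b$. Next, $I\mapsto I_b$ is a bijection from the two-valued
interpretations to the models of $\BC$; its inverse reads \eqref{eq:link} as
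a definition of $p$ and $\sneg p$. It remains to see that
$\sm[F_b\land\BC;\,b,\bc]$ is equivalent to $\sm[F_b;\,b,\bc]\land\BC$, and
for this it suffices that $\BC$ entail $(\BC)^*$. The conjunct
$\true\ne\false$ has no intensional constants and is equivalent to its
starred form. The other conjunct has the form $\neg\neg K$. If $K$ is true,
then $(\neg K)^*$ is false, having $\neg K$ as a conjunct, and so
$(\neg\neg K)^*$ is true.\qed
\end{proof}

This gives Corollaries~1 and~2 of \cite{bl13}, with the interpretations of
$p$ and $\sneg p$ understood to be complete. Part~(II) of their Corollary~2
does not state that restriction, but needs it. Indeed, for $n=0$ the
sentence $b=\true\to b=\true$ translates to $p\to p$. The latter has a
stable model with both $p$ and $\sneg p$ false, which comes from no Boolean
value of $b$.

\section{Relation to Earlier Proofs}\label{sec:earlier}

One can approach the theorems above through general results that replace an
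intensional function by its graph: \cite[Theorem~8]{bl12} for plain
first-order formulas, and \cite[Theorem~1]{babb13} for multi-valued
formulas. On that route the comparison between ``different'' and ``smaller''
is made inside the cited theorem. One must then still match the graph, with
its existence and uniqueness constraints, to the pair $p,\sneg p$, and in
the propositional case pass from stable models of formulas to the answer
sets of \cite{gl91}. The proofs in Section~\ref{sec:main} need neither those
theorems nor these further steps, and the first-order proof avoids their
plainness assumption.

Fuller accounts of the functional semantics, with proofs, are Bartholomew's
dissertation \cite{bar16} and the journal article \cite{bl19}. The article
refers to \cite{bl13} for strong negation. Its Theorem~5 is the analogous
result for a single predicate, whose function is made false by default. As I
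remember the proofs of such elimination theorems in these works, they
construct an auxiliary interpretation for each direction and verify each by
induction on formulas. Here the surjection \eqref{eq:sub} serves for both
directions, and the verification is the one chain of equivalences in (iii).
I was not able to consult the text of those proofs, so this comparison rests
on recollection.

The underlying idea has precedents. McCain \cite[Proposition~6.7]{mcc97}
identified the models of a class of causal theories with complete answer
sets, and Lifschitz \cite{lif12} did the same for a class of two-valued
programs. The closest precedent that I know for \eqref{eq:sub} is the
soundness proof of Ferraris et al.\ \cite{fllly12}. As I recall it, it
substitutes $w\land p$ and $\neg w\land\neg p$, for a predicate variable
$w$, for the variables corresponding to $p$ and its strong negation. This is
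essentially \eqref{eq:sub} for a Boolean $\hb$, and I claim no novelty for
the device itself. The point of this note is that the conjunct $A$ in
$A^*=A'\land A$ already performs that intersection. The device therefore
applies to any formula meeting the hypothesis of Theorem~\ref{thm:fo}, and
to non-Boolean $\hb$, with no rewriting of the formula.

\section{Conclusion}

On coherent complete interpretations, and with no intensional functions in
the arguments of $p$ and $\sneg p$, minimality of these two predicates and
uniqueness of the corresponding Boolean function are the same condition in
different variables. The proof also shows what each assumption is for.
Coherence and the presence of two distinct values make the change of
variables surjective. Completeness makes every change of the function delete
a literal. The restriction on arguments makes the old and the new function
be compared at the same point.

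\end{document}
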